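\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Nc}{\mathcal{N}}
\renewcommand{\L}{\mathcal{L}}
\newcommand{\LE}{\mathcal{L}_{\mathrm{EnKF}}}
\newcommand{\nt}{\nabla_\theta}
\newcommand{\hX}{\widehat X}
\newcommand{\sfm}{\mathsf{m}}
\newcommand{\sfC}{\mathsf{C}}
\newcommand{\sfK}{\mathsf{K}}

\title{Ensemble Kalman Likelihood Gradients Without Propagation of Chaos}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ensemble Kalman filters provide an estimate of the log-likelihood of a state-space model, and the gradient of this estimate can be used to learn the dynamics. Chen, Sanz-Alonso and Willett proved that, in linear-Gaussian models, the estimate and its gradient converge in every $L^p$ at rate $N^{-1/2}$, where $N$ is the ensemble size. This paper gives a short, elementary proof under the same hypotheses. The estimated and exact gradients are values of one rational function, taken at the sample moments and at the true moments of the filter's random inputs. The denominator of this function is at least one, so the rate follows from the rate for averages of independent variables. No coupling or earlier convergence result for ensemble filters is needed. The same argument covers higher derivatives, is locally uniform in the parameter, and bounds the bias by $O(N^{-1})$.
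\end{abstract}

\section{Introduction}
Learning a dynamical system from noisy observations $y_{1:T}$ often comes down to maximizing a log-likelihood $\L(\theta)$ that is too expensive to evaluate. The auto-differentiable ensemble Kalman filter of Chen, Sanz-Alonso and Willett \cite{CSW} performs gradient ascent on an estimate $\LE(\theta)$, computed by an ensemble Kalman filter (EnKF) with $N$ particles. Their main theorem \cite[Theorem 3.2]{CSW} supports this procedure in linear-Gaussian models: the error $\nt\LE-\nt\L$ is $O(N^{-1/2})$ in every $L^p$. This paper gives a simpler proof of that theorem and of its companion for the log-likelihood itself \cite[Theorem 3.1]{CSW}.

The apparent difficulty is that the particles interact through the Kalman gain, and so do their derivatives. We avoid it by working with the inputs of the filter, which are independent and do not depend on $\theta$. Collect in one vector $z^n$ everything that is drawn for particle $n$ during the whole run. Let $w_N$ consist of the sample mean and covariance of $z^1,\dots,z^N$, and let $w_*$ consist of their true mean and covariance. The proof has three steps.
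(i) At each time, every particle is the image of its input under a common matrix. As a result, there is one deterministic function $\Phi$, the same for all $N$, such that
\[
\LE(\theta)=\Phi(a_\theta,w_N),\qquad \L(\theta)=\Phi(a_\theta,w_*),
\]
where $a_\theta$ denotes the model matrices.
(ii) Each entry of $\nabla_a\Phi$ is a ratio of polynomials with denominator at least one.
(iii) The gradient error is therefore bounded by a polynomial in $|w_N-w_*|$ with no constant term, and $w_N-w_*$ is $O(N^{-1/2})$ in every $L^p$.

\subsection{Contributions}
\begin{itemize}
\item We prove both convergence theorems of \cite{CSW} at full strength (Theorems \ref{thm:like} and \ref{thm:grad}). The only result from filtering theory that we use is the classical Kalman filter. We do not propagate errors in time, estimate particles or their derivatives, or exchange a derivative with an expectation.
\item We show that a few more lines give derivatives of every order, uniformity on compact parameter sets, and an $O(N^{-1})$ bias bound (Proposition \ref{prop:more}). These additions are not needed for the two theorems.
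\end{itemize}

\subsection{Related Work}
The EnKF is due to Evensen \cite{Evensen}, and the perturbed-observation form studied here is described in \cite{BLE}. Its large ensemble limit was established by Le Gland, Monbet and Tran \cite{LMT} and by Mandel, Cobb and Beezley \cite{MCB}. Both compare the ensemble with independent particles driven by the same noise. For recent developments of this propagation of chaos approach, see \cite{CMSV,JBHM}. Time-uniform error and bias bounds for the ensemble covariance are derived from stochastic Riccati equations in \cite{DNR}, and log-likelihood estimation in continuous time is analyzed in \cite{CDJR}.

The only earlier proof of the gradient theorem that we know is the one in \cite{CSW}. It imports the $L^p$ coupling estimates of \cite{LMT}. It then runs a further induction in time to prove convergence of the derivatives of the forecast particles, the mean, the covariance, the gain and the analysis particles, together with moment bounds. The recent paper \cite{RZGG} uses the same coupling to prove almost sure convergence of the log-likelihood estimate with inflation. In our proof, an exact identity and the quotient rule replace both the imported estimates and the estimates on derivatives.

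The closest antecedent of our method is the work of Kwiatkowski and Mandel \cite{KM} on square root filters without model noise. They observe that the ensemble mean and covariance obey the Kalman recursion exactly. Convergence then follows from continuity estimates for that recursion and a law of large numbers for the initial ensemble. With model noise and perturbed observations, the ensemble mean and covariance no longer obey that recursion: sample moments of the noise enter, including its sample correlations with the particles. Stacking all the inputs makes their idea applicable again. Treating a statistic as a smooth function of sample moments is the classical delta method; see \cite{Oehlert} for its use in approximating moments. What we add is the representation of the stochastic EnKF in this form, and the observation that rationality supplies all the required bounds at once.

\subsection*{Outline}
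Section \ref{sec:problem} sets up the model and recalls the Kalman filter. Section \ref{sec:enkf} defines the estimator and states the results, and Section \ref{sec:concl} discusses their scope. Complete proofs are in Appendices \ref{app:like}--\ref{app:more}.

\subsection*{Notation}
As in \cite{CSW}, $t$ indexes time and $n$ indexes particles. The Gaussian law $\Nc(m,C)$ has density $\Nc(\cdot\,;m,C)$ when $C\succ0$. For a vector, a matrix or a tuple of these, $|\cdot|$ is the Euclidean norm of the list of all entries, and $\|U\|_p:=(\E|U|^p)^{1/p}$ for $1\le p<\infty$. The letter $c$ stands for finite constants, never dependent on $N$, whose values may differ between occurrences.

\section{Problem Formulation}\label{sec:problem}
\subsection{Setting}
Let $\theta=(\alpha,\beta)$ range over an open set $\Theta\subset\R^{d_\theta}$. States $x_t\in\R^{d_x}$ and observations $y_t\in\R^{d_y}$ follow the model
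\begin{equation}\label{eq:model}
\begin{aligned}
x_t&=A_\alpha x_{t-1}+S_\beta\xi_t, &\qquad \xi_t&\sim\Nc(0,I),\\
y_t&=Hx_t+\eta_t, & \eta_t&\sim\Nc(0,R),
\end{aligned}
\qquad 1\le t\le T,
\end{equation}
where $x_0\sim\Nc(m_0,C_0)$ and all the noises are mutually independent. The quantities $m_0$, $C_0$, $H$ and $R\succ0$ do not depend on $\theta$. Any model noise covariance $Q_\beta\succeq0$ is obtained by taking $S_\beta=Q_\beta^{1/2}$. No rank condition is placed on $A_\alpha$, $S_\beta$, $C_0$ or $H$. We write $a_\theta:=(A_\alpha,S_\beta)$.

The horizon $T$ and the data $y_{1:T}$ are fixed throughout. Expectations refer to the randomness of the algorithm.

\subsection{Kalman Filtering and Data Log-likelihood}
For $m\in\R^{d_x}$ and $C\succeq0$, define
\begin{equation}
G(C):=HCH^\top+R,\qquad K(C):=CH^\top G(C)^{-1},\qquad h_t(m,C):=\log\Nc\bigl(y_t;Hm,G(C)\bigr).
\end{equation}
The Kalman filter \cite{Kalman,AM} starts from $(\sfm_0,\sfC_0)=(m_0,C_0)$ and computes, with $\sfK_t:=K(\widehat\sfC_t)$,
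\begin{equation}\label{eq:KF}
\begin{aligned}
\widehat\sfm_t&=A_\alpha\sfm_{t-1}, &\quad \widehat\sfC_t&=A_\alpha\sfC_{t-1}A_\alpha^\top+S_\beta S_\beta^\top,\\
\sfm_t&=(I-\sfK_tH)\widehat\sfm_t+\sfK_ty_t, & \sfC_t&=(I-\sfK_tH)\widehat\sfC_t(I-\sfK_tH)^\top+\sfK_tR\sfK_t^\top.
\end{aligned}
\end{equation}
The law of $x_t$ given $y_{1:t-1}$ is $\Nc(\widehat\sfm_t,\widehat\sfC_t)$, and hence
\begin{equation}\label{eq:L}
\L(\theta):=\log p_\theta(y_{1:T})=\sum_{t=1}^T h_t(\widehat\sfm_t,\widehat\sfC_t).
\end{equation}

\section{Ensemble Estimation of the Log-likelihood and its Gradient}\label{sec:enkf}
\subsection{The Ensemble Kalman Estimator}
Let $N\ge2$. For $1\le n\le N$ and $1\le t\le T$, draw independently $x_0^n\sim\Nc(m_0,C_0)$, $\xi_t^n\sim\Nc(0,I)$ and $\gamma_t^n\sim\Nc(0,R)$. The EnKF iterates
\begin{alignat}{2}
&\text{(forecast)}\qquad & \widehat x_t^{\,n}&=A_\alpha x_{t-1}^n+S_\beta\xi_t^n,\label{eq:forecast}\\
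&\text{(analysis)}\qquad & x_t^n&=\widehat x_t^{\,n}+K(\widehat C_t)\bigl(y_t+\gamma_t^n-H\widehat x_t^{\,n}\bigr),\label{eq:analysis}
\end{alignat}
where the sample mean and covariance of the forecast ensemble are
\begin{equation}\label{eq:sample}
\widehat m_t:=\frac1N\sum_{n=1}^N\widehat x_t^{\,n},\qquad
\widehat C_t:=\frac1{N-1}\sum_{n=1}^N(\widehat x_t^{\,n}-\widehat m_t)(\widehat x_t^{\,n}-\widehat m_t)^\top.
\end{equation}
The log-likelihood estimate is
\begin{equation}\label{eq:LE}
\LE(\theta):=\sum_{t=1}^T h_t(\widehat m_t,\widehat C_t).
\end{equation}
The same draws are used for every $\theta$, and derivatives in $\theta$ are taken with the draws held fixed. This is the reparameterized gradient that automatic differentiation computes in \cite{CSW}.

\subsection{Large Sample Convergence}
The following are Theorems 3.1 and 3.2 of \cite{CSW}.

\begin{theorem}\label{thm:like}
In the model \eqref{eq:model}, for every $\theta$ and $p\ge1$ there is a constant $c$ such that
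\[
\|\LE(\theta)-\L(\theta)\|_p\le cN^{-1/2}\qquad\text{for all }N\ge2.
\]
\end{theorem}

Appendix \ref{app:like} carries out the three steps described in the introduction, one lemma for each, and deduces this theorem.

\begin{theorem}\label{thm:grad}
In the model \eqref{eq:model}, suppose that $\alpha\mapsto A_\alpha$ and $\beta\mapsto S_\beta$ are differentiable. Then $\nt\LE$ and $\nt\L$ exist, and for every $\theta$ and $p\ge1$ there is a constant $c$ such that
\[
\|\nt\LE(\theta)-\nt\L(\theta)\|_p\le cN^{-1/2}\qquad\text{for all }N\ge2.
\]
\end{theorem}

The gradient requires no further estimate, because the class of rational functions that we use is closed under differentiation. The proof is in Appendix \ref{app:grad}. For the same reason one can differentiate repeatedly, which leads to the next result, proved in Appendix \ref{app:more}.

\begin{proposition}\label{prop:more}
Suppose that $\theta\mapsto a_\theta$ is $k$ times continuously differentiable, with $k\ge1$. For every compact $\Theta_0\subset\Theta$ and $p\ge1$ there is a constant $c$ such that, for all $N\ge2$,
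\[
\Bigl\|\sup_{\Theta_0}\bigl|\nt^k\LE-\nt^k\L\bigr|\Bigr\|_p\le cN^{-1/2},\qquad
\sup_{\Theta_0}\bigl|\E\,\nt^k\LE-\nt^k\L\bigr|\le cN^{-1}.
\]
\end{proposition}

\section{Conclusions and Future Directions}\label{sec:concl}
With linear dynamics, the EnKF log-likelihood depends on its random inputs only through their joint sample mean and covariance. Its gradient is a rational function of these moments and inherits their Monte Carlo rate. As in \cite{CSW}, the constants may depend on the model, the data, the dimensions and $T$. Sharp control in $T$ would call for stability arguments such as those of \cite{DNR}. Linearity is essential to our representation, so coupling remains the natural tool for studying gradients under nonlinear dynamics.

\appendix

\section{Proof of Theorem \ref{thm:like}}\label{app:like}
List the inputs of particle $n$ in a column vector, in the order in which they are used:
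\[
z^n:=\bigl(x_0^n,\ \xi_1^n,\ y_1+\gamma_1^n,\ \dots,\ \xi_T^n,\ y_T+\gamma_T^n\bigr).
\]
The $z^n$ are i.i.d.\ Gaussian vectors with independent blocks. Let $w_*=(\mu_*,\Sigma_*)$ be their mean and covariance. Let $w_N=(\mu_N,\Sigma_N)$ be their sample mean and covariance, normalized as in \eqref{eq:sample}. Neither pair depends on $\theta$. Let $X_0$, $U_t$ and $V_t$ be the constant matrices that extract the blocks:
\[
X_0z^n=x_0^n,\qquad U_tz^n=\xi_t^n,\qquad V_tz^n=y_t+\gamma_t^n.
\]
Let $\Omega$ be the set of all $(a,w)$, where $a=(A,S)$ is any pair of $d_x\times d_x$ matrices and $w=(\mu,\Sigma)$ is any pair of the same size as $w_*$ with $\Sigma\succeq0$. On $\Omega$ define, for $1\le t\le T$,
\begin{equation}\label{eq:X}
\hX_t:=AX_{t-1}+SU_t,\qquad K_t:=K(\hX_t\Sigma\hX_t^\top),\qquad X_t:=(I-K_tH)\hX_t+K_tV_t,
\end{equation}
and set
\begin{equation}\label{eq:Phi}
\Phi(a,w):=\sum_{t=1}^T h_t\bigl(\hX_t\mu,\ \hX_t\Sigma\hX_t^\top\bigr).
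\end{equation}
This function is deterministic and does not involve $N$.

\begin{lemma}\label{lem:rep}
For every $\theta$ and every realization of the draws,
\[
\LE(\theta)=\Phi(a_\theta,w_N),\qquad \L(\theta)=\Phi(a_\theta,w_*).
\]
\end{lemma}
\begin{proof}
For any matrix $X$, the vectors $Xz^1,\dots,Xz^N$ have sample mean $X\mu_N$ and sample covariance $X\Sigma_NX^\top$. This is an algebraic identity, so it holds even if $X$ depends on the draws. Evaluate \eqref{eq:X} at $(a_\theta,w_N)$, and suppose that $x_{t-1}^n=X_{t-1}z^n$ for all $n$, as is the case for $t=1$. Then \eqref{eq:forecast} gives $\widehat x_t^{\,n}=\hX_tz^n$, so
\[
\widehat m_t=\hX_t\mu_N,\qquad \widehat C_t=\hX_t\Sigma_N\hX_t^\top,\qquad K(\widehat C_t)=K_t.
\]
Now \eqref{eq:analysis} gives $x_t^n=X_tz^n$. By induction the display holds for all $t$, and \eqref{eq:LE} yields the first identity.

Next evaluate \eqref{eq:X} at $(a_\theta,w_*)$, so that all the matrices are deterministic, and let $z:=z^1$. By induction, $X_{t-1}z$ involves only the blocks of $z$ that precede $U_tz$, and $\hX_tz$ only those that precede $V_tz$. Each of
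\[
\hX_tz=A_\alpha X_{t-1}z+S_\beta U_tz,\qquad X_tz=(I-K_tH)\hX_tz+K_tV_tz
\]
is therefore a sum of two independent terms. Here $U_tz\sim\Nc(0,I)$, $V_tz\sim\Nc(y_t,R)$ and $K_t=K(\operatorname{Cov}(\hX_tz))$. Taking means and covariances gives exactly the recursion \eqref{eq:KF}, started from $(m_0,C_0)$. Thus $\hX_t\mu_*=\widehat\sfm_t$ and $\hX_t\Sigma_*\hX_t^\top=\widehat\sfC_t$, and \eqref{eq:L} yields the second identity.
\end{proof}

Call a function on $\Omega$ \emph{tame} if it equals $u/v$, where $u$ and $v$ are polynomials in the entries of $(a,w)$ and $v\ge1$ on $\Omega$. A vector or matrix is tame if its entries are.

\begin{lemma}\label{lem:tame}
(1) Sums and products of tame functions are tame. If $f$ is tame, so is $\nabla_af$. If in addition $f\ge\delta$ on $\Omega$ for a constant $\delta>0$, so is $1/f$.\\
(2) There are tame functions $q$ and $g_1,\dots,g_T$, with $g_t\ge\det R>0$, such that
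\begin{equation}\label{eq:split}
\Phi=q-\frac12\sum_{t=1}^T\log g_t.
\end{equation}
\end{lemma}
\begin{proof}
(1) For sums and products, multiply the denominators. If $f=u/v$, then $\nabla_af=(v\nabla_au-u\nabla_av)/v^2$. If $f\ge\delta$, then $u/\delta\ge v\ge1$ and $1/f=(v/\delta)/(u/\delta)$.

(2) Put $G_t:=G(\hX_t\Sigma\hX_t^\top)$ and $g_t:=\det G_t$. Since $\Sigma\succeq0$, we have $G_t\succeq R$ and hence $g_t\ge\det R$. The constant matrix $X_0$ is tame. If $X_{t-1}$ is tame, then by (1) so are, in turn, $\hX_t$, $G_t$, $g_t$, $G_t^{-1}=\operatorname{adj}(G_t)/g_t$, $K_t$ and $X_t$. All of these are therefore tame for every $t$. The formula for the Gaussian density gives \eqref{eq:split} with the tame function
\[
q:=-\frac{Td_y}{2}\log(2\pi)-\frac12\sum_{t=1}^T(y_t-H\hX_t\mu)^\top G_t^{-1}(y_t-H\hX_t\mu).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:rate}
Let $f$ be tame, and fix $a$ and $p\ge1$. Then
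\[
\|f(a,w_N)-f(a,w_*)\|_p\le cN^{-1/2}\qquad\text{for all }N\ge2.
\]
\end{lemma}
\begin{proof}
We may take $f=u/v$ scalar, with $u$ and $v$ of degree at most $M\ge1$. The polynomial
\begin{equation}\label{eq:r}
r(e):=u(a,w_*+e)-f(a,w_*)\,v(a,w_*+e)
\end{equation}
vanishes at $e=0$. With $e_N:=w_N-w_*$, the bound $v\ge1$ gives
\begin{equation}\label{eq:poly}
|f(a,w_N)-f(a,w_*)|=\frac{|r(e_N)|}{v(a,w_N)}\le c\sum_{j=1}^M|e_N|^j.
\end{equation}
Since $\||e_N|^j\|_p=\|e_N\|_{jp}^j$, the lemma follows from the standard rate for sample moments,
\begin{equation}\label{eq:LLN}
\|e_N\|_s\le cN^{-1/2}\qquad\text{for each }s\ge1,
\end{equation}
whose proof we recall.

Let $Y^1,\dots,Y^N$ be i.i.d.\ centered scalars with all moments finite, and let $k\ge s/2$ be an integer. A term in the expansion of $\E(\sum_nY^n)^{2k}$ vanishes if some index occurs exactly once. The other terms involve at most $k$ distinct indices, so there are at most $k^{2k}N^k$ of them. Each is at most $\E|Y^1|^{2k}$ by H\"older's inequality. Hence $\|N^{-1}\sum_nY^n\|_s\le cN^{-1/2}$. Now put $\zeta^n:=z^n-\mu_*$ and apply this entrywise to
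\[
\bar\zeta:=\frac1N\sum_{n=1}^N\zeta^n,\qquad B:=\frac1N\sum_{n=1}^N\bigl(\zeta^n(\zeta^n)^\top-\Sigma_*\bigr).
\]
Then \eqref{eq:LLN} follows from $\|\bar\zeta\bar\zeta^\top\|_s=\|\bar\zeta\|_{2s}^2$ and the identities
\[
\mu_N-\mu_*=\bar\zeta,\qquad \Sigma_N-\Sigma_*=\frac{N}{N-1}\Bigl(B-\bar\zeta\bar\zeta^\top+\frac1N\Sigma_*\Bigr).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:like}]
The logarithm is Lipschitz on $[\det R,\infty)$. By Lemma \ref{lem:rep} and \eqref{eq:split},
\[
|\LE(\theta)-\L(\theta)|\le|q(a_\theta,w_N)-q(a_\theta,w_*)|+c\sum_{t=1}^T|g_t(a_\theta,w_N)-g_t(a_\theta,w_*)|.
\]
Apply Lemma \ref{lem:rate} to each term.
\end{proof}

\section{Proof of Theorem \ref{thm:grad}}\label{app:grad}
\begin{proof}
By Lemma \ref{lem:tame}, $\Phi$ is smooth in $a$ and
\[
\nabla_a\Phi=\nabla_aq-\frac12\sum_{t=1}^T\frac{\nabla_ag_t}{g_t}
\]
is tame. Let $J_\theta$ be the Jacobian of $\theta\mapsto a_\theta$, a deterministic matrix. Since $w_N$ and $w_*$ do not depend on $\theta$, Lemma \ref{lem:rep} and the chain rule show that both gradients exist and that
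\[
\nt\LE(\theta)-\nt\L(\theta)=J_\theta^\top\bigl(\nabla_a\Phi(a_\theta,w_N)-\nabla_a\Phi(a_\theta,w_*)\bigr).
\]
Apply Lemma \ref{lem:rate} with $f=\nabla_a\Phi$.
\end{proof}

\section{Proof of Proposition \ref{prop:more}}\label{app:more}
\begin{proof}
By the chain rule, each entry of $\nt^k[\Phi(a_\theta,w)]$ is a finite sum of terms $b(\theta)f(a_\theta,w)$. Here $b$ is continuous and $f$ is a partial derivative of $\Phi$ in $a$ of order at least one, hence tame. It thus suffices to prove both bounds for $f(a,w_N)-f(a,w_*)$, with $f=u/v$ tame and $a$ ranging over a compact set.

The coefficients of the polynomial $r$ in \eqref{eq:r} are continuous in $a$. So \eqref{eq:poly} holds with a single constant on the compact set, and \eqref{eq:LLN} gives the first bound.

For the second, let $\ell(e)$ be the linear part of $r(e)/v(a,w_*)$. For $(a,w_*+e)\in\Omega$,
\[
f(a,w_*+e)-f(a,w_*)-\ell(e)=\frac{r(e)-\ell(e)\,v(a,w_*+e)}{v(a,w_*+e)}.
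\]
The numerator is a polynomial in $e$ of degree at most $M+1$. It has no constant or linear term, and its coefficients are continuous in $a$. The sample mean and covariance are unbiased, so $\E\,\ell(e_N)=0$. By $v\ge1$ and \eqref{eq:LLN}, uniformly on the compact set,
\[
\bigl|\E f(a,w_N)-f(a,w_*)\bigr|\le c\sum_{j=2}^{M+1}\E|e_N|^j\le cN^{-1}.\qedhere
\]
\end{proof}

\end{document}
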